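# An Exponential Limit on the Discriminability Margin of Single-Layer Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable graph filters are nearly flat at high frequencies. Graph neural networks (GNNs) are thought to compensate by using nonlinearities to move high-frequency information into the low band. We determine how much separation this provides in the worst case. Consider a graph with $N$ nodes and $K$ low frequencies, 1-Lipschitz nonlinearities, and filter banks of gain at most one that are flat up to $\varepsilon$ above the cutoff. On every such graph there are two opposite high-frequency signals that no single-layer GNN, of any width, separates in the low band by more than $402\cdot2^{-N/K}+\varepsilon$ times their distance. The bound extends to bias-free tanh networks with a factor linear in the depth. For flat filters, explicit graphs and single-layer networks attain the rate $2^{-N/K}$ on bounded signals at a fixed amplitude resolution. The loss is a constant for signals with boundedly many values, and polynomial in $N/K$ otherwise. We also give graphs on which every single-layer network with flat filters has margin zero, while two ReLU layers with biases achieve a polynomial margin.

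## 1. Introduction

Measurements taken on a network can be treated as a signal on the nodes of a graph and processed by filters that act on the eigenvectors of that graph [2]. A GNN alternates banks of such filters with pointwise nonlinearities. Since the graph is seldom known exactly, the filters should be insensitive to errors in it. Under relative perturbations this leads to integral Lipschitz filters, which resolve low frequencies but treat high frequencies almost alike [3]. The usual explanation of why GNNs remain selective is that the nonlinearity spills high-frequency energy into the low band, where stable filters can read it [3, 4].

Pfrommer, Gama and Ribeiro [1] formalized this explanation by calling two signals discriminated when the low-frequency parts of their outputs differ. Under conditions on the bank, they showed that a strictly monotone nonlinearity loses no discriminated pair, and argued that tanh gains some. Their criterion does not measure the size of the difference, which decides whether it survives noise. The closest quantitative work concerns sum pooling on multisets, where shallow networks can be injective but not bi-Lipschitz [5] and Hölder estimates are available [6]. Those results do not describe the dependence on a graph or on a cutoff.

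In this paper we show that the size of the difference is governed by a number balancing problem. Let $\beta$ be the sine of the smallest angle between the high-frequency subspace and a nonzero vector with entries in $\{-1,0,1\}$. For normalized filters that are flat above the cutoff, no single-layer GNN has worst-case margin above $3\beta$ (Theorem 1). On every graph, a simple network attains order $\beta$ for signals with boundedly many values at a fixed resolution (Theorem 2). The largest possible $\beta$ is $2^{-N/K}$ up to absolute constants (Theorem 3), which gives the optimal margin (Corollary 1). Two constructions then show what can be gained from filters that are not flat (Theorem 4) and from a second layer (Theorem 5).

The exponent $N/K$ is familiar from distinct subset sums of vectors [8] and from balancing Gaussian vectors [9]. A direct use of the Erdős–Moser second-moment argument [7] gives $\beta=O(\sqrt K\,2^{-N/K})$. This is vacuous on large graphs whose low band is a fixed fraction of the spectrum. The main step in Theorem 3 is a doubling argument that removes the factor $\sqrt K$ entirely. Our constructions borrow two standard devices: threshold decomposition [10] in Theorem 2, and eigenvectors as node labels [11] in Theorem 5.

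Section 2 fixes the architecture, and Section 3 defines the margin and states the results. Section 4 gives examples and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Graph Neural Networks

Let $S$ be the support matrix of an undirected graph on $N$ nodes. It is real and symmetric, and its off-diagonal entries vanish outside the edges. Let $v_1,\dots,v_N$ be orthonormal eigenvectors with eigenvalues
$$|\lambda_1|\le\dots\le|\lambda_K|<|\lambda_{K+1}|\le\dots\le|\lambda_N|,\qquad 1\le K<N.$$
Write $V_K=[v_1,\dots,v_K]$. The projectors onto the *low band* and the *high band* are $P=V_KV_K^{\mathsf T}$ and $Q=I-P$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

A filter bank with $F'$ input features and $F$ output features has a frequency response $h(\lambda)\in\mathbb R^{F'\times F}$. It acts on $X\in\mathbb R^{N\times F'}$ by
$$\mathcal HX=\sum_{j=1}^N v_jv_j^{\mathsf T}X\,h(\lambda_j).$$
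Only the values of $h$ on the spectrum matter, so any response can be implemented by polynomials in $S$. A GNN with $L$ layers is the map $\Phi(x)=X_L$, where
$$X_0=x,\qquad X_\ell=\sigma_\ell\big(\mathcal H_\ell X_{\ell-1}+\mathbf 1b_\ell^{\mathsf T}\big).$$
The nonlinearities $\sigma_\ell$ act entrywise and the $b_\ell$ are biases. The architecture of [1] is the case $L=1$, $b_1=0$.

**Definition 1.** A GNN is *$\varepsilon$-admissible* if every $\sigma_\ell$ is 1-Lipschitz and every bank satisfies
$$\max_{j\le N}\|h(\lambda_j)\|_{\rm op}\le1,\qquad \max_{j>K}\|h(\lambda_j)-h(\lambda_N)\|_{\rm op}\le\varepsilon .$$

The first condition bounds the *gain*. It makes $\Phi$ nonexpansive, so that differences cannot be enlarged by rescaling. The second bounds the *ripple* above the cutoff. The number of features and the shape of the response below the cutoff are unrestricted.

The flat case $\varepsilon=0$ is the model used in the proof of [1, Thm. 2]. General integral Lipschitz banks are covered as well. Suppose that
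$$\|h(\lambda)-h(\lambda')\|_{\rm op}\le C\,\frac{|\lambda-\lambda'|}{|\lambda+\lambda'|/2}.\tag{1}$$
Taking $\lambda'=0$ gives $\|h(\lambda)-h(0)\|_{\rm op}\le2C$, so the ripple is at most $4C$.

## 3. Discriminability

In [1], a pair $x,y$ is discriminated when $P(\Phi(x)-\Phi(y))\ne0$. We first attach a magnitude to this criterion (Sec. 3.1). We then find its optimal order (Sec. 3.2) and examine the hypotheses (Sec. 3.3).

### 3.1. Notion of margin

For $3\le q\le\infty$, let $\mathcal X_q$ be the set of signals in $[-1,1]^N$ that take at most $q$ distinct values. These values may depend on the signal, and $\mathcal X_\infty=[-1,1]^N$. For a *resolution* $0<\delta\le1$, set
$$d_\delta(x,y)^2=\sum_{i:\,|x_i-y_i|\ge\delta}|x_i-y_i|^2 .$$
On signals quantized with step $\delta$, this is the squared Euclidean distance.

**Definition 2.** The *margin* $\gamma_{q,\delta}(\Phi)$ is the largest $\gamma$ such that
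$$\|P(\Phi(x)-\Phi(y))\|\ge\gamma\,d_\delta(x,y)\qquad\text{for all }x,y\in\mathcal X_q .$$

A linear bank has margin zero once $q\ge K+2$, because any $K+1$ nodes support a nonzero high-frequency signal. For GNNs, the relevant quantity is the *balancing constant*
$$\beta=\min\Big\{\frac{\|Ps\|}{\|s\|}: s\in\{-1,0,1\}^N,\ s\neq0\Big\}.\tag{2}$$
We call vectors in $\{-1,0,1\}^N$ *ternary*. They are the differences of binary signals, so $\beta$ is the margin of the linear filter $P$ on $\{0,1\}^N$. Some diagonal entry of $P$ is at most $K/N$, and hence $\beta<1$.

### 3.2. Limited discriminability of GNNs

Our first result gives a pair of signals that is hard for all networks at once.

**Theorem 1.** *On any graph, let $s$ attain the minimum in (2), and let $z=Qs\neq0$. Let $\Phi$ be an $\varepsilon$-admissible GNN with $L$ layers, of which the first $L-1$ have odd nonlinearities and no biases. If $x$ is a multiple of $s$ or of $z$, and $y=-x$, then*
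$$\|P(\Phi(x)-\Phi(y))\|\le\big((2L+1)\beta+L\varepsilon\big)\,\|x-y\|.\tag{3}$$
*In particular, $\gamma_{q,\delta}(\Phi)\le(2L+1)\beta+L\varepsilon$ for all $q$ and $\delta$.*

*Proof.* See Appendix.

For $L=1$ the condition on earlier layers is empty, so the bound $3\beta+\varepsilon$ holds for every admissible single-layer network. Bias-free tanh networks are covered at every depth. The signals $\pm z$ lie entirely in the high band, and (3) holds at every amplitude. Driving the network deep into its nonlinear range therefore does not help.

The constant $\beta$ is also achievable, within the architecture of [1]. We say that $P$ has *block size at most $n$* if, after reordering the nodes, it is block diagonal with blocks of at most $n$ nodes. This always holds with $n=N$.

**Theorem 2.** *Suppose $P$ has block size at most $n$, and let $m=\min(q,n)$. There is a $0$-admissible single-layer GNN with*
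$$\gamma_{q,\delta}(\Phi)\ge\frac1{700}\Big(\frac\delta m\Big)^{3/2}\beta .$$
*It has no biases, a strictly increasing nonlinearity, and at most $10m/\delta+1$ filters, each a multiple of the identity.*

*Proof.* See Appendix.

This network satisfies (1) for every $C>0$, since its responses are constant. For fixed finite $q$ and fixed $\delta$, Theorems 1 and 2 show that the best single-layer margin with flat filters is $\Theta(\beta)$ on every graph. In the worst case, the nonlinearity makes multilevel signals as easy to discriminate as binary signals are for a linear filter, and no easier.

It remains to find how large $\beta$ can be.

**Theorem 3.** *For every orthogonal projector of rank $K$ in $\mathbb R^N$,*
$$\beta\le134\cdot2^{-N/K}.$$
*Conversely, for all $1\le K<N$ there is a support matrix with $\beta\ge\frac25\,2^{-N/K}$ for which $P$ has block size at most $\lceil N/K\rceil$.*

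*Proof.* See Appendix.

Let $\Gamma_{q,\delta}(N,K,\varepsilon)$ be the supremum of the margin over all support matrices with $N$ nodes and $K$ low frequencies, and over all $\varepsilon$-admissible single-layer GNNs.

**Corollary 1.** *With $m=\min(q,\lceil N/K\rceil)$,*
$$\frac1{1750}\Big(\frac\delta m\Big)^{3/2}2^{-N/K}\le\Gamma_{q,\delta}(N,K,\varepsilon)\le402\cdot2^{-N/K}+\varepsilon .$$

*Proof.* See Appendix.

For flat filters, fixed finite $q$ and fixed $\delta$, the optimal margin is thus $\Theta(2^{-N/K})$, uniformly in $N$ and $K$. With flat filters, a single-layer margin $\gamma>0$ requires $K\ge N/\log_2(402/\gamma)$. If the low band contains 2% of the frequencies, the margin is below $4\cdot10^{-13}$ whatever the graph and the width.

### 3.3. Ripple and depth

The term $\varepsilon$ in Corollary 1 is needed, up to a polynomial factor.

**Theorem 4.** *If $n=N/K\ge3$ is an integer and $0\le\varepsilon\le1$, then*
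$$\frac{\delta^2}{3500\,n^3}\,(\varepsilon+2^{-n})\le\Gamma_{\infty,\delta}(N,K,\varepsilon)\le402\,(\varepsilon+2^{-n}).$$

*Proof.* See Appendix.

So a single layer can have a margin well above $2^{-N/K}$ only if its filters have a ripple at least comparable to that margin. By the remark after (1), their integral Lipschitz constant must be of at least that order too. For worst-case margins, the tradeoff known for linear filters survives the nonlinearity, up to an exponentially small term.

A second layer can avoid the exponential loss even with flat filters.

**Theorem 5.** *If $n=N/K\ge4$ is an integer, there is a support matrix with both of the following properties.*

1. *Every $0$-admissible network covered by Theorem 1 has margin zero.*
2. *A $0$-admissible two-layer ReLU network, with $2$ and $n$ features and biases in $[-1,1]$, satisfies*
$$\|P(\Phi(x)-\Phi(y))\|\ge\frac{\|x-y\|}{23n^2}\qquad\text{for all }x,y\in[-1,1]^N .$$

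*Proof.* See Appendix.

The first layer of this network computes $(x+\mathbf 1,\mathbf 1)$. It can also be realized by the odd function $\sigma(u)=u$ with biases, or by $\sigma(u)=\max(u+1,0)$ without them. Hence neither restriction on the earlier layers in Theorem 1 can be dropped.

## 4. Examples

We illustrate the results on graphs where the low band is explicit.

**Weighted grids.** The extremal rate does not require a disconnected graph or a narrow gap at the cutoff. Let $N=nK$ with $n\ge2$, let $a_j=2^j-1$ for $1\le j\le n$, and let $S_a$ be the path matrix defined in (8) of the Appendix. Its first $n-1$ diagonal entries lie in $(5/2,3]$, and its entries on the edges are $-1$. Gershgorin's theorem for the leading principal submatrix of order $n-1$, followed by interlacing, shows that the nonzero eigenvalues of $S_a$ are at least $1/2$.

Let $L_K$ be the Laplacian of a path on $K$ nodes. Then
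$$S=I_K\otimes S_a+\tfrac1{16}L_K\otimes I_n$$
is supported on a planar grid. It has $K$ eigenvalues in $[0,1/4)$, and the others are at least $1/2$. Its low-band projector is $I_K\otimes aa^{\mathsf T}/\|a\|^2$, the extremal projector in the proof of Theorem 3.

**Unweighted cycles.** Take the cycle Laplacian and an odd $K$ with $3\le K<N$. If $N$ is even, the alternating signal gives $\beta=0$. If $N$ is prime, binary signals are determined by their lowest Fourier coefficients [12], and the classical norm argument (see [13]) makes this quantitative.

For a nonconstant ternary $s$, the $N-1$ unnormalized Fourier coefficients at nonzero frequencies have as their product the norm of a nonzero algebraic integer. This product has modulus at least one, and each factor has modulus at most $N$. One of the $K-1$ factors in the low band therefore has modulus at least $N^{-(N-K)/(K-1)}$. Using Parseval's identity and $\|s\|\le\sqrt N$, we get
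$$N^{-(N-1)/(K-1)}\le\beta\le134\cdot2^{-N/K}.$$

**Secants.** Theorem 2 of [1] states that a pair differing only at high frequencies remains nondiscriminable exactly when certain secants of $\sigma$ agree across the nodes. The condition is in fact not necessary. Take the Laplacian of the complete graph on four nodes, $K=1$, the filters $P$ and $I$, and $\sigma=\tanh$. For $x=(1,-1,2,-2)^{\mathsf T}$ and $y=-x$, all low-frequency outputs vanish. Yet the secants for the filter $I$ take the two different values $\tanh1$ and $\frac12\tanh2$. Our proofs do not use that theorem.

**Discussion.** The upper bounds concern the worst pair of signals and the low-band criterion of [1]. They do not prevent a GNN from separating a particular data distribution well. Nor do they conflict with the experiments in [1], where $N/K$ is too small for Corollary 1 to be restrictive.

## 5. Conclusions

We measured how far the discriminability guarantees of single-layer GNNs can be strengthened. With normalized flat filters, and signals with boundedly many values at a fixed resolution, the best worst-case margin on each graph has the order of its balancing constant. The largest balancing constant is $\Theta(2^{-N/K})$. Extra width cannot overcome this limit, and bias-free odd layers raise the bound only linearly with depth. Ripple, or a second layer with biases, overcomes it on suitable graphs.

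We leave open the exact polynomial factor for signals with unrestricted values, and the description of all graphs on which two layers achieve a polynomial margin.

## Appendix

### Proof of Theorem 1

Consider an admissible bank and put $W=h(\lambda_N)$. For $p\in\mathbb R^N$ and a feature vector $u$,
$$\mathcal H(pu^{\mathsf T})-pu^{\mathsf T}W=\sum_j(v_j^{\mathsf T}p)\,v_ju^{\mathsf T}(h(\lambda_j)-W).$$
Splitting the sum at $K$ and using orthogonality gives
$$\|\mathcal H(pu^{\mathsf T})-pu^{\mathsf T}W\|\le(2\|Pp\|+\varepsilon\|Qp\|)\,\|u\|.\tag{4}$$

By symmetry we may take $x=ts$ or $x=tz$ with $t>0$. Put $e=2\|Ps\|+\varepsilon\|z\|$. Let $e_1=e$ if $x=ts$, and $e_1=e-\|Ps\|$ if $x=tz$. Write $Y_\ell=\mathcal H_\ell X_{\ell-1}$ and $W_\ell=h_\ell(\lambda_N)$. We claim that for each $\ell\le L$ there is a vector $u_\ell$ with
$$\|u_\ell\|\le t,\qquad\|Y_\ell-su_\ell^{\mathsf T}\|\le t\big(e_1+(\ell-1)e\big).\tag{5}$$

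For $\ell=1$ take $u_1^{\mathsf T}=tW_1$. If $x=ts$, then (5) is (4) with $p=s$. If $x=tz$, apply (4) with $p=z$ and add $\|(z-s)u_1^{\mathsf T}\|\le t\|Ps\|$.

Suppose (5) holds for some $\ell<L$. Since $s$ is ternary and $\sigma_\ell$ is odd and 1-Lipschitz,
$$\sigma_\ell(su_\ell^{\mathsf T})=s\,\sigma_\ell(u_\ell)^{\mathsf T},\qquad\|\sigma_\ell(u_\ell)\|\le t.$$
Set $u_{\ell+1}^{\mathsf T}=\sigma_\ell(u_\ell)^{\mathsf T}W_{\ell+1}$. Neither $\sigma_\ell$ nor $\mathcal H_{\ell+1}$ increases the existing error, and (4) adds at most $te$. This proves (5).

The first $L-1$ layers define an odd map, so the input $-x$ produces $-Y_L$. Checking the three possible values of $s_i$ shows that
$$\sigma_L(su_L^{\mathsf T}+\mathbf 1b_L^{\mathsf T})-\sigma_L(-su_L^{\mathsf T}+\mathbf 1b_L^{\mathsf T})=sw^{\mathsf T},$$
where $w=\sigma_L(b_L+u_L)-\sigma_L(b_L-u_L)$ has norm at most $2t$. Therefore
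$$\|P(\Phi(x)-\Phi(-x))\|\le2t\big(\|Ps\|+e_1+(L-1)e\big).$$

If $x=ts$, dividing by $2t\|s\|$ gives (3). If $x=tz$, dividing by $2t\|z\|$ gives the bound $2L\beta/\sqrt{1-\beta^2}+L\varepsilon$. For $\beta\le1/(2L+1)$ this implies (3), because $\sqrt{1-\beta^2}\ge1-\beta\ge2L/(2L+1)$. For larger $\beta$, (3) holds because $\Phi$ is nonexpansive.

Finally, $\pm s\in\mathcal X_3$ and $d_\delta(s,-s)=2\|s\|$, which bounds the margin. ∎

### Proof of Theorem 2

*The network.* Let $M=\lceil4m/\delta\rceil$, $\eta=1/M$ and $\tau=\eta/4$. Then $\delta/(5m)\le\eta\le\delta/(4m)$. Define thresholds $t_k=(k+\frac12)\eta$ for $-M\le k<M$, and let
$$\sigma(u)=\tfrac34u+\tfrac14|u-\tau| .$$
This function has slopes $1/2$ and $1$. Use the $2M$ filters $c_kI$, where $c_k=\tau/t_k$, and the additional filter $\tau I$. The ripple is zero. Since $\sum_{k\in\mathbb Z}(k+\frac12)^{-2}=\pi^2$, the squared gain is at most $\pi^2/16+\tau^2<1$. For $|u|\le1$,
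$$\sigma(\tau u)=\tfrac\tau2u+\tfrac\tau4,\qquad\sigma(c_ku)=\tfrac{|c_k|}4\big(3\operatorname{sgn}(t_k)u+|u-t_k|\big).$$

*Extracting ramps.* Fix $x,y\in\mathcal X_q$ and put
$$\Delta=\|P(\Phi(x)-\Phi(y))\|,\quad D=P(x-y),\quad A_k=P\big(|x-t_k\mathbf 1|-|y-t_k\mathbf 1|\big).$$
Let $B_k=A_k+3\operatorname{sgn}(t_k)D$. As $|c_k|\ge\tau$,
$$\Delta^2\ge\frac{\tau^2}4\|D\|^2+\frac{\tau^2}{16}\sum_k\|B_k\|^2.$$
We have $A_k-A_{k+1}=B_k-B_{k+1}$, except for an additional term $6D$ at $k=-1$. The triangle and Cauchy–Schwarz inequalities give
$$\Big(\sum_{k=-M}^{M-2}\|A_k-A_{k+1}\|^2\Big)^{1/2}\le2\Big(\sum_k\|B_k\|^2\Big)^{1/2}+6\|D\|\le\frac{\sqrt{8^2+12^2}}{\tau}\Delta\le\frac{60\Delta}\eta.\tag{6}$$
Moreover, $A_k-A_{k+1}=2\eta Pw_k$, where $w_k=\rho_k(x)-\rho_k(y)$ and
$$\rho_k(u)=\frac12+\frac{|u-t_k|-|u-t_{k+1}|}{2\eta}.$$
The ramp $\rho_k$ equals $0$ for $u\le t_k$ and $1$ for $u\ge t_{k+1}$.

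*Counting ternary ramps.* Fix a block $J$ of $P$. On $J$, the signals $x$ and $y$ together take at most $2m$ values. Call $k$ *clean for $J$* if $(t_k,t_{k+1})$ contains none of them. For such $k$, the restriction $w_{k,J}$, extended by zero, is ternary. Hence $\|Pw_{k,J}\|\ge\beta\|w_{k,J}\|$.

Let $i\in J$ have $r=|x_i-y_i|\ge\delta$. At least $r/\eta-2$ of the intervals $[t_k,t_{k+1}]$ lie between $x_i$ and $y_i$. Their interiors avoid $x_i$ and $y_i$, so at most $2m-2$ of them are not clean. Since $4m\eta\le r\le2$, the number of clean $k$ with $|[w_k]_i|=1$ is at least
$$\frac r\eta-2m\ge\frac r{2\eta}\ge\frac{r^2}{4\eta}.$$
Now $\|Pw_k\|^2=\sum_J\|Pw_{k,J}\|^2$. Summing over blocks and their clean indices yields
$$\sum_k\|A_k-A_{k+1}\|^2\ge\eta\,\beta^2d_\delta(x,y)^2 .$$
With (6), this gives $\Delta\ge\eta^{3/2}\beta\,d_\delta(x,y)/60$. The result follows from $\eta\ge\delta/(5m)$ and $60\cdot5^{3/2}<700$. ∎

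### Proof of Theorem 3

*Upper bound.* Assume $\beta>0$. Let $\xi_1,\dots,\xi_N\in\mathbb R^K$ be the rows of $V_K$, and write $\xi(U)=\sum_{i\in U}\xi_i$ for $U\subseteq\{1,\dots,N\}$. By orthonormality and (2),
$$\sum_i\|\xi_i\|^2=K,\qquad\|\xi(U)-\xi(U')\|^2\ge\beta^2|U\triangle U'|.\tag{7}$$
We use the standard volume bound that a ball of radius $R$ in $\mathbb R^K$ can be covered by at most $(1+2R/r)^K$ balls of radius $r$. All balls are closed.

Set $r=\beta\sqrt K/4$. Let $T$ be the largest number of sets $U$ whose sums $\xi(U)$ lie in one ball of radius $r$. We show that $T\le10^K$.

Let $\mathcal F$ be a family attaining $T$, and pick $U_0\in\mathcal F$. Replace $\xi_i$ by $-\xi_i$ for $i\in U_0$, and replace every set $U$ by $U\triangle U_0$. This translates all subset sums by the same vector and preserves (7) and $T$. We may therefore assume $\emptyset\in\mathcal F$. By (7), every $U\in\mathcal F$ then satisfies
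$$|U|\le(2r/\beta)^2=K/4 .$$

Draw $U,U'$ independently and uniformly from $\mathcal F$, and let $p_i=\Pr(i\in U)$. Then $\sum_ip_i\le K/4$. The binary entropy function satisfies $h_2(u)\le u\log_2(e/u)\le2\sqrt u$ on $(0,1]$. The second inequality holds because $\sqrt u\log_2(e/u)$ is largest at $u=1/e$, where it is less than $2$. Subadditivity of entropy gives
$$H(U\cap U')\le\sum_ih_2(p_i^2)\le2\sum_ip_i\le K/2 .$$
A random variable of entropy at most $K/2$ takes some value with probability at least $2^{-K/2}$. Hence some set $Z$ is the intersection of at least $2^{-K/2}T^2$ ordered pairs from $\mathcal F$.

The union of such a pair has at most $K/2$ elements. Given the union and $Z$, the pair is determined by its first member, which is a subset of the union. Each union therefore arises from at most $2^{K/2}$ of these pairs, and there are at least $2^{-K}T^2$ distinct unions. Their sums
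$$\xi(U\cup U')=\xi(U)+\xi(U')-\xi(Z)$$
all lie in one ball of radius $2r$. This ball is covered by $5^K$ balls of radius $r$, so the maximality of $T$ gives $2^{-K}T^2\le5^KT$. Thus $T\le10^K$.

Now let $U$ be uniform among all $2^N$ sets. By (7), $\mathbb E\|\xi(U)-\mathbb E\xi(U)\|^2=K/4$. By Markov's inequality, at least half of the sets have their sums in a ball of radius $\sqrt{K/2}$. Covering it by balls of radius $r$ gives
$$2^{N-1}\le10^K\big(1+4\sqrt2/\beta\big)^K.$$
Since $\beta\le1$, taking $K$th roots yields $2^{N/K}\le20(1+4\sqrt2)/\beta<134/\beta$.

*Lower bound.* For $a\in\mathbb R^n$ with positive entries, define the symmetric matrix $S_a$ by
$$x^{\mathsf T}S_ax=\sum_{j=1}^{n-1}a_ja_{j+1}\Big(\frac{x_j}{a_j}-\frac{x_{j+1}}{a_{j+1}}\Big)^2.\tag{8}$$
It is a support matrix for a path, with entries $-1$ on the edges. Its diagonal entries are $(a_{j-1}+a_{j+1})/a_j$, where $a_0=a_{n+1}=0$. It is positive semidefinite and its kernel is spanned by $a$.

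Take $a_j=2^j-1$ for $1\le j\le n$, so that $\|a\|\le2^{n+1}/\sqrt3$. If $s$ is ternary and its last nonzero entry has index $j$, then
$$|a^{\mathsf T}s|\ge a_j-\sum_{i<j}a_i=j\ge\|s\|.$$
Let $S$ be a direct sum of $K$ such matrices, with sizes at most $\lceil N/K\rceil$ that add up to $N$. Its low band is its kernel, and $P$ is block diagonal with blocks $aa^{\mathsf T}/\|a\|^2$. Summing squares over the blocks gives
$$\beta\ge\tfrac{\sqrt3}2\,2^{-\lceil N/K\rceil}\ge\tfrac25\,2^{-N/K}.\qquad∎$$

### Proof of Corollary 1

For the upper bound, insert $\beta\le134\cdot2^{-N/K}$ into Theorem 1 with $L=1$. For the lower bound, apply Theorem 2 with $n=\lceil N/K\rceil$ to the support matrix of Theorem 3. ∎

### Proof of Theorem 4

Corollary 1 gives the upper bound, and also $\Gamma_{\infty,\delta}\ge\delta^22^{-n}/(1750n^3)$. For $\varepsilon>0$ we construct a network with margin at least $\varepsilon\delta^2/(96n^3)$. Averaging the two lower bounds then proves the theorem.

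*The graph.* Let $\theta=1/(n+\sqrt n)$, and let $e_j$ denote the standard basis of $\mathbb R^n$. Define
$$p_1=\mathbf 1/\sqrt n,\qquad p_j=e_j-\theta(\mathbf 1+\sqrt n\,e_1)\quad(2\le j\le n).$$
Up to the sign of $p_1$, these are the columns of the reflection along $\mathbf 1+\sqrt n\,e_1$, so they are orthonormal. Let $\mu_j=\sum_i[p_j]_i^3$. Then $\mu_1=n^{-1/2}$. For $j\ge2$, the assumption $n\ge3$ gives
$$\mu_j=(1-\theta)^3-n^{-3/2}-(n-2)\theta^3\ge0.49-0.193-0.045>\tfrac14,$$
where we used $(n-2)\theta^3\le\theta^2$. In all cases $\mu_j\ge1/(4\sqrt n)$.

Put $\kappa_1=0$ and $\kappa_j=1+j/(2n^2)$ for $j\ge2$, and let $S_0=\sum_j\kappa_jp_jp_j^{\mathsf T}$. This matrix has zero row sums and is within $1/(2n)$ of $I-\mathbf 1\mathbf 1^{\mathsf T}/n$ in operator norm. It is therefore the Laplacian of a complete graph with positive weights. Let $S$ be the direct sum of $K$ copies of $S_0$.

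*The network.* Put $\alpha=\varepsilon/2$. For $1\le j\le n$, let filter $j$ have response $\alpha$ at $\kappa_j$ and zero at the other eigenvalues. The gain is $\alpha$ and the ripple is $\sqrt2\alpha\le\varepsilon$. With $R=\alpha\sqrt n$, let $\sigma(u)=u^3/(3R^2)$ on $[-R,R]$, continued with slope one.

On a block $J$, write $\hat x_j=p_j^{\mathsf T}x_J$. Filter $j$ outputs $\alpha\hat x_jp_j$, whose entries lie in $[-R,R]$. The low-frequency coefficient of feature $j$ is therefore
$$p_1^{\mathsf T}\sigma(\alpha\hat x_jp_j)=\frac{\alpha\mu_j}{3n^{3/2}}\,\hat x_j^3 .$$
We use $|u^3-v^3|\ge|u-v|^3/4$ and the power mean inequality. The low-band output difference on $J$ has norm at least
$$\frac\alpha{48n^2}\Big(\sum_j|\hat x_j-\hat y_j|^6\Big)^{1/2}\ge\frac{\varepsilon\|x_J-y_J\|^3}{96n^3}\ge\frac{\varepsilon\delta^2}{96n^3}\,d_\delta(x_J,y_J).$$
The last step holds because $d_\delta(x_J,y_J)$ is either zero or lies between $\delta$ and $\|x_J-y_J\|$. Summing squares over the blocks completes the proof. ∎

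### Proof of Theorem 5

Let $a_j=n+j$ for $1\le j\le n$, and let $S$ be the direct sum of $K$ copies of the matrix $S_a$ in (8). Since $a_1-a_2-a_3+a_4=0$, we have $\beta=0$. Theorem 1 gives the first property.

On each block, $P\mathbf 1$ equals $\kappa a$, where
$$\kappa=\frac{\sum_ja_j}{\sum_ja_j^2}\in\Big[\frac1{2n},\frac1n\Big].$$
Give the first layer the constant response $(1,0)$ and biases $(1,1)$. On $[-1,1]^N$ it outputs the features $x+\mathbf 1$ and $\mathbf 1$.

Put $\alpha=1/\sqrt{2n}$. For $0\le k<n$, let feature $k$ of the second layer apply $\frac{\alpha\kappa}2I$ to the first input and $\alpha P$ to the second, with bias $-\alpha\kappa(n+k+1)$. The ripple is zero, and the biases have modulus at most $2\alpha\le1$. The squared gain is at most $n\alpha^2(1+\kappa^2/4)\le1$.

At node $j$ of a block, the argument of the ReLU in feature $k$ is
$$\alpha\kappa\Big(\frac{x_j+1}2+j-k-1\Big).$$
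This is nonnegative for $j>k$ and nonpositive for $j\le k$. The low-frequency coefficients of the output difference on this block are thus
$$o_k=\frac{\alpha\kappa}{2\|a\|}\sum_{j>k}a_j(x_j-y_j),\qquad0\le k<n.$$
Set $o_n=0$. Since $a_j/\|a\|\ge1/(2\sqrt n)$,
$$2\Big(\sum_ko_k^2\Big)^{1/2}\ge\Big(\sum_{j=1}^n(o_{j-1}-o_j)^2\Big)^{1/2}\ge\frac{\alpha\kappa}{4\sqrt n}\Big(\sum_{j=1}^n(x_j-y_j)^2\Big)^{1/2}.$$
Finally, $\alpha\kappa/(8\sqrt n)\ge1/(16\sqrt2\,n^2)\ge1/(23n^2)$. Summing squares over the blocks gives the second property. ∎
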